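# Frequency estimation beyond LAMN for null recurrent and transient diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider one-dimensional diffusions whose drift contains a tempered Fourier series with unknown spatial frequency. In the null recurrent case we estimate the frequency at speed $\sqrt n$, whatever the index of recurrence. Local asymptotic mixed normality (LAMN) fails although the model is analytic, and we identify the limit likelihoods. The rescaled error has polynomial tails. We compute their exact exponent, in the transient case too, and show that no estimator improves on it. Beyond an explicit degree of transience, consistent estimation is impossible.

**AMS Mathematics Subject Classifications:** 62 F 12, 62 M 05, 60 J 60, 60 F 10

&nbsp;

Höpfner and Zeller [HZ 17], extending Höpfner and Kutoyants [HK 03], study diffusions observed on $[0,n]$ whose drift is $\vartheta f$ plus a linear combination of known functions, where
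$$f(x)=\frac{x}{1+x^2}.$$
Take the diffusion coefficient equal to $1$, as a time change permits. For $|\vartheta|<\frac12$ they prove LAMN at speed $n^{\alpha/2}$, $\alpha=\frac12-\vartheta$, and note that the limit laws never have finite variance. Their leading example is a finite Fourier series multiplied by $f$. Its period is known.

We ask what happens when the period is unknown. Thus we observe, on $[0,n]$,
$$d\xi_t=b_\theta(\xi_t)\,dt+dW_t,\qquad b_\theta=\vartheta f+g_\omega,\qquad g_\omega(x)=f(x)\,\mathrm{Re}\sum_{k=1}^{\ell}c_ke^{ik\omega x},\tag{1}$$
with parameter $\theta=(\vartheta,c,\omega)$, $c\in\mathbb C^\ell$. The answer is expressed through
$$\nu=\vartheta-\tfrac12,\qquad \gamma=\tfrac14\sum_k|c_k|^2$$
and the exponent
$$\kappa=\max_{0\le\rho\le1}\big[p_{\nu,\gamma}(\rho)-\rho\big],\qquad p_{\nu,\gamma}(\rho)=\sqrt{\nu^2+\frac{2\gamma\rho}{1+\rho}}-\nu .\tag{2}$$

There are three main results.

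- Theorem 1 in section 2.1 treats $|\vartheta|<\frac12$ with all parameters unknown. The maximum likelihood (ML) estimator of $\omega$ converges at speed $\sqrt n$, to the maximizer of a non-quadratic field driven by a skew Bessel process.
- Theorem 2 in section 3.1 treats all $\vartheta>-\frac12$ with $(\vartheta,c)$ known. An error of size $r/\sqrt n$ has minimax probability $r^{-\kappa+o(1)}$, uniformly from large fixed $r$ up to $r$ of order $\sqrt n$. The ML estimator attains this.
- Theorem 3 in section 3.1 shows that no consistent estimator of $\omega$ exists if $\nu>\gamma$. For $\nu<\gamma$, theorem 2 gives speed $\sqrt n$.

**Example 1:** Let $\vartheta=0$ and $\ell=1$. For $|c_1|^2\le2$, the limit law of $\sqrt n(\hat\omega_n-\omega)$ has the tail exponent $1$ of a Cauchy law. From there on the exponent grows with the amplitude. The variance is infinite if $|c_1|^2<11+5\sqrt5$ and finite if $|c_1|^2>11+5\sqrt5$.

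Here is the heuristic behind (2). Frequencies at distance $r/\sqrt n$ are told apart only while $\sqrt n/r<|\xi_t|<\sqrt n$. In this region about $r$ candidates compete like code words in a Gaussian channel. The channel runs on the random clock $\int\xi_t^{-2}dt$, and a large error typically combines unlucky noise with an unusually fast crossing of the region.

For drifts periodic in *time*, and under ergodicity, frequency estimation was studied in [HK 10], [HK 12] and [Hol 16]. Smooth signals then give local asymptotic normality at speed $n^{3/2}$. Nonlinear regression on null recurrent regressors ([PP 01], [LTG 16]) deals with integrable or asymptotically homogeneous functions, by quadratic expansion. Brutsche, Hahn and Rohde [BHR 26] obtain a non-standard limit under null recurrence for a threshold in the diffusion coefficient. It is caused by a discontinuity, and its tails are of Cauchy type for all parameter values. The closest relative of theorem 3 is theorem 1.3 of Lev, Peled and Peres [LPP 13], on a Gaussian sequence model, which has different constants for its positive and negative parts. We know of no earlier result on $\omega$ in model (1).

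Several methods are borrowed. The parameter $\rho$ comes from Gallager's random coding bound [Ga 65], and the link between estimation errors and coding exponents is classical, see [Me 12]. The square root in (2) reflects the change of index for Bessel processes [Yo 80]. Theorem 1 uses Stone's coupling [St 63] and the scheme of [IH 81]. Theorem 3 adapts the size-biasing argument of [LPP 95] to a likelihood that resembles Kahane's multiplicative chaos [Ka 85].

## 1 The setting

The first subsection fixes notation and states four lemmas. The second proves them.

### 1.1 Assumptions, likelihoods, averaging

**Assumption 1:** We have $\vartheta>-\frac12$ and $c\ne0$. The frequency ranges over $\Omega=[\omega_-,\omega_+]$, where $0<\omega_-<\omega_+$ and $(\ell-1)\omega_+<\ell\omega_-$.

The last inequality is no restriction if $\ell=1$. It keeps $|k\omega-k'\omega'|$ bounded away from $0$ for $k\neq k'$, and so makes $\omega$ identifiable.

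For bounded measurable $b$, let $Q^b$ be the law of the diffusion with drift $b$, unit diffusion coefficient and fixed starting point $x_0$. We use the canonical filtration $(\mathcal F_t)$, and $W$ is the martingale part of $\xi$ under the law in force. Write $Q_\theta=Q^{b_\theta}$, or $Q_\omega$ and $b_\omega$ when $(\vartheta,c)$ is fixed. Put
$$m(x)=\exp\Big(2\int_0^xb\Big),\qquad \tau_N=\inf\{t:|\xi_t|\ge N\}.$$
In integrals with respect to $dt$ or $dW$ we omit the argument $\xi_t$. Constants $C$ may depend on the model and on quantities already fixed, such as $\varepsilon$. They never depend on $n,r,\delta,R,N$ or on frequencies in $\Omega$.

If $\tau$ is a bounded stopping time or $\tau=\tau_N$, the density of $Q^{b+e}$ with respect to $Q^b$ on $\mathcal F_\tau$ is
$$\mathcal E_\tau(e)=\exp\Big(\int_0^\tau e\,dW-\frac12\int_0^\tau e^2dt\Big).$$
In model (1), Itô's formula eliminates the stochastic integral. So the likelihood is continuous in $\theta$, and ML estimators exist over compact parameter sets.

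**Lemma 1:** In model (1), $m(x)=(1+x^2)^\vartheta e^{2G(x)}$, where $G$ is bounded and converges at $\pm\infty$, uniformly in $\omega$. The diffusion is null recurrent for $\vartheta\le\frac12$ and transient otherwise. For $N\ge1$,
$$Q_\theta(\tau_N>t)\le 2\exp\big(-t/(CN^2)\big).$$

The next lemma reduces suprema of likelihoods to maxima over grids.

**Lemma 2:** Let $D$ be a compact subset of a unit cube in $\mathbb R^d$ and $\tau$ a bounded stopping time. Let $(b_v)_{v\in D}$ be drifts with $\int_0^\tau(b_v-b_{v'})^2dt\le K|v-v'|^2$ on every path. Let $Z(v)$ be the density of $Q^{b_v}$ with respect to some $Q^b$ on $\mathcal F_\tau$, continuous in $v$. Then for $v_0\in D$, $q>0$ and $y\geq1$,
$$Q^b\big(\sup\nolimits_DZ\ge1,\ Z(v_0)\le1/y\big)\le C(K,d,q)\,y^{-q}.$$

We now quantify how oscillations average out. Let $0<\delta\le1$ and $R\ge1/\delta$. We write $F\simeq\bar F$ *at $(\delta,R)$*, for a function $F$ and a number $\bar F$, if
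$$|F(x)|\le C_0\quad\text{and}\quad\Big|\int_x^{\pm\infty}\big(F(y)-\bar F\big)\frac{dy}y\Big|\le\frac{C_0}{\delta|x|}\qquad\text{for }\pm x\ge R .$$
Integration by parts and assumption 1 give, with a constant $C_0$ that depends only on the model,
$$\begin{gathered}xf\simeq1,\quad x^2f^2\simeq1,\quad xg_\omega\simeq0,\quad x^2fg_\omega\simeq0,\quad x^2g_\omega^2\simeq2\gamma,\\ x^2g_\omega g_{\omega'}\simeq0\quad\text{if }|\omega-\omega'|\ge\delta/2 .\end{gathered}\tag{3}$$

**Lemma 3:** Let $\nu\in\mathbb R$. Let $b,U$ be bounded, with $xb\simeq\nu+\frac12$ and $x^2U\simeq a$ at $(\delta,R)$. Let $\varepsilon>0$. There are $K,C$, depending only on $C_0,\nu,a,\varepsilon$, such that the following holds under $Q^b$ whenever $R\ge K/\delta$.

a) If $a>0$, $U\ge0$ on $[-R,R]$ and $|x_0|\le R\le N$, then
$$E\exp\Big(-\frac12\int_0^{\tau_N}U\,dt\Big)\le C\,(N/R)^{-(\sqrt{\nu^2+a}-\nu)+\varepsilon}.$$

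b) Let $a=0$, $\nu>0$, and let $\sigma$ be the entrance time of $[-R,R]$. Then $E_x\exp(-\frac12\int_0^{t\wedge\sigma}U)\le C$ for all $t$ and all starting points $|x|\ge R$.

**Lemma 4:** Let $R\ge1$ and $\nu'>0$. Let $b$ be bounded with $xb\simeq\nu'+\frac12$ at $(1/R,R)$. Assume that $R=1$, or that $b=b_\theta$ on $[-R,R]$. Let $|F|\le C_0(R\vee|x|)^{-2}$ and $x^2F\simeq\bar F$ at $(1/R,R)$. Then under $Q^b$, for $N\ge2R\vee|x_0|$,
$$E\Big(\int_0^{\tau_N}F\,dt-\frac{\bar F}{\nu'}\log\frac NR\Big)^2\le C\log\frac NR .$$

### 1.2 The proofs

We use the solution $w$ of $\frac12w''+bw'=F$ given by
$$w(0)=0,\qquad w'(x)=\frac2{m(x)}\int_0^xFm .\tag{4}$$

**Proof of lemma 1:** We have $G(x)=\int_0^xg_\omega$, so the first claim follows from $xg_\omega\simeq0$. The classification follows by testing integrability of $m$ and $1/m$. With $F=1$ in (4) we get $|w'(x)|\le C(1+|x|)$, because $2\vartheta>-1$. Hence $\sup_xE_x\tau_N\le CN^2$, and the Markov property gives the exponential bound. ∎

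**Proof of lemma 2:** Put $Y=\sup_DZ/Z(v_0)$. Under $Q^{b_{v_0}}$ we have $\log Y\le\sup_v\int_0^\tau(b_v-b_{v_0})\,dW$. By the exponential martingale inequality, the increments of this field are subgaussian with variance factor $K|v-v'|^2$. Chaining ([VW 96], corollary 2.2.5) shows that its supremum is subgaussian, so all moments of $Y$ are bounded.

On the event in the lemma, $y\le1/Z(v_0)\le Y$. Its $Q^b$-probability is therefore at most $E^{b_{v_0}}[Y;Y\ge y]\le Cy^{-q}$. ∎

**Proof of lemma 3:** 1) We construct a supersolution on $x\ge R$. The half-line $x\le-R$ is treated by reflection. Use the variable $y=\log(x/R)$, with a dot for $d/dy$, and put
$$A=x^2U-a,\quad B=xb-\nu-\tfrac12,\quad \tilde A=-\int_y^\infty A,\quad\tilde B=-\int_y^\infty B .$$
Then $|\tilde A|,|\tilde B|\le C_0e^{-y}/K$. For a bounded Lipschitz function $z$ set
$$\eta=z+\tilde A-2\tilde Bz,\qquad\phi=\exp\int_0^y\eta .$$
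We have $\log\phi=\int_0^yz+O(1)$, and almost everywhere
$$\frac{x^2}{\phi}\big(\phi''+2b\phi'-U\phi\big)=\dot\eta+\eta^2+2(\nu+B)\eta-a-A=\dot z+z^2+2\nu z-a+O(e^{-y}/K).\tag{5}$$

2) In case a), the roots $z_\pm=-\nu\pm\sqrt{\nu^2+a}$ of $z^2+2\nu z-a$ satisfy $z_-<0<z_+$. We may assume $\varepsilon<z_+$. On $[z_-/2,\,z_+-\varepsilon]$ this polynomial is at most $-2\mu$ for some $\mu>0$. Let $z$ rise with slope $\mu$ from $z_-/2$ to $z_+-\varepsilon$ and then stay constant. For large $K$, (5) is negative and $\eta(0)<0$.

Put $\phi=1$ on $[-R,R]$. The kinks at $\pm R$ are concave. By the Itô–Tanaka formula, $\phi(\xi_t)\exp(-\frac12\int_0^tU)$ is a nonnegative supermartingale. Since $\phi(\pm N)\ge C^{-1}(N/R)^{z_+-\varepsilon}$, a) follows.

3) In case b), take $z=-\frac\nu2e^{-(1\wedge\nu)y}$. Then $\dot z+z^2+2\nu z\le-\frac{\nu^2}4e^{-y}$, so (5) is negative for large $K$. Now $\phi$ is bounded above and away from $0$, and we stop the supermartingale at $t\wedge\sigma$. ∎

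**Proof of lemma 4:** On $[-R,R]$ we have $m\asymp(1+|x|)^{2\vartheta}$. For $\pm x\ge R$ we have $m\asymp m(\pm R)(|x|/R)^{2\nu'+1}$. Thus (4) gives $|w'|\le C/(R\vee|x|)$.

On $x\geq R$, with $y$ as above and $B=xb-\nu'-\frac12$, the function $\eta=xw'$ satisfies
$$\dot\eta=2x^2F-2(\nu'+B)\eta .$$
Both $\eta$ and $\dot\eta$ are bounded, so $\int B\eta\,dy=O(1)$ by partial integration. Integrating the equation gives $w(N)=(\bar F/\nu')\log(N/R)+O(1)$. The same holds at $-N$, and $w(x_0)=O(1)$. By Itô's formula,
$$\int_0^{\tau_N}F\,dt=\frac{\bar F}{\nu'}\log\frac NR+O(1)-\int_0^{\tau_N}w'\,dW .$$
Taking expectations for the particular function $F=(R\vee|x|)^{-2}$ shows that $E\int_0^{\tau_N}(w')^2dt\le C\log(N/R)$ for every $F$ as in the lemma. ∎

## 2 Convergence

In this section $|\vartheta|<\frac12$, $\alpha=-\nu$, and all components of $\theta$ are unknown.

### 2.1 Convergence of likelihoods and of ML estimators

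Identify $(\vartheta,c)$ with the vector in $\mathbb R^{2\ell+1}$ of the coefficients of $b_\theta$ relative to
$$\psi_\omega=f\cdot(1,\cos\omega x,\sin\omega x,\dots,\cos\ell\omega x,\sin\ell\omega x)^\top .$$
The parameter set $\Theta$ is the product of a compact convex set and $\Omega$, and $\theta$ is an interior point. The matrix $\Sigma=\int\psi_\omega\psi_\omega^\top m\,dx$ is finite and positive definite.

Put $m_*(x)=e^{2G(\pm\infty)}|x|^{2\vartheta}$ for $\pm x>0$, and $S_*(x)=\int_0^x1/m_*$. Let $\beta$ be a Brownian motion from $0$ with occupation densities $\lambda_t^y$. Define
$$A_*(t)=\int\lambda_t^{S_*(x)}m_*(x)\,dx,\qquad X_t=S_*^{-1}\big(\beta_{A_*^{-1}(t)}\big),\qquad V=\lambda^0_{A_*^{-1}(1)} .$$
Then $X$ is a skew Bessel process of dimension $1+2\vartheta$. Its local time $V>0$ is a multiple of a Mittag-Leffler variable of index $\alpha$.

For $v=(h,u)\in\mathbb R^{2\ell+1}\times\mathbb R$ set
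$$\Gamma(v,v')=V\,h^\top\Sigma h'+\frac12\sum_k|c_k|^2\int_0^1\frac{\mathrm{Re}\big[(e^{ikuX_t}-1)(e^{-iku'X_t}-1)\big]}{X_t^2}\,dt .$$
Given $\beta$, let $M$ be a continuous centred Gaussian field with covariance $\Gamma$, and put
$$Z(v)=\exp\big(M(v)-\tfrac12\Gamma(v,v)\big).$$

**Theorem 1:** Let $\theta_n=(\vartheta,c,\omega_n)$ with $\omega_n\to\omega$. Put $\theta_n(v)=\theta_n+(n^{-\alpha/2}h,\,n^{-1/2}u)$, and let $Z_n(v)$ be the density of $Q_{\theta_n(v)}$ with respect to $Q_{\theta_n}$ on $\mathcal F_n$. The following holds under $Q_{\theta_n}$.

a) $Z_n$ converges weakly to $Z$, for the topology of locally uniform convergence.

b) $Z$ has almost surely a unique maximizer $(\hat h,\hat u)$, and ML estimators over $\Theta$ satisfy
$$\Big(n^{\alpha/2}\big((\hat\vartheta_n,\hat c_n)-(\vartheta,c)\big),\ \sqrt n\,(\hat\omega_n-\omega_n)\Big)\longrightarrow(\hat h,\hat u)\quad\text{in law}.$$
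Here $\hat h=(V\Sigma)^{-1/2}\mathcal N$, with $\mathcal N$ standard normal and independent of $(V,\hat u)$.

c) The rescaled error of the ML estimator of $\omega$ for known $(\vartheta,c)$ has the same limit $\hat u$.

Thus the limit law of [HZ 17] for $(\vartheta,c)$ is unaffected by the unknown frequency.

**Remark 1:** The function
$$\Gamma\big((0,u),(0,u)\big)=\sum_k|c_k|^2\int_0^1\frac{1-\cos kuX_t}{X_t^2}\,dt$$
behaves like $\frac12\sum_kk^2|c_k|^2u^2$ as $u\to0$, so the limiting Fisher information is deterministic. As $|u|\to\infty$, however, it grows only like a multiple of $V|u|^{2\alpha}$. Hence $u^{-2}\log Z(0,u)\to0$ in probability, which is incompatible with LAMN. No other local scale for $\omega$ helps. A smaller one makes the likelihood ratios tend to $1$, and a larger one makes them tend to $0$ by (7) below.

### 2.2 Proof of theorem 1

1) *Coupling.* Let $m$ now be the speed density under $\theta_n$. Put
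$$m_n(x)=n^{-\vartheta}m(\sqrt nx),\qquad S_n(x)=\int_0^x1/m_n,\qquad\epsilon_n=S_n(x_0/\sqrt n).$$
By lemma 1, $m_n\to m_*$ and $1/m_n\to1/m_*$ in $L^1_{\rm loc}$. So $S_n\to S_*$ locally uniformly, and $\epsilon_n\to0$. The classical time change construction realizes all the diffusions from one $\beta$:
$$n^{-1/2}\xi_{nt}=S_n^{-1}\big(\epsilon_n+\beta_{A_n^{-1}(t)}\big),\qquad A_n(t)=\int\lambda_t^{S_n(x)-\epsilon_n}m_n(x)\,dx .$$

The field $\lambda$ is jointly continuous, with compact support in space on bounded time intervals. Hence almost surely $A_n\to A_*$ locally uniformly, and $t_n=A_n^{-1}(1)\to t_*=A_*^{-1}(1)$. The functions $L_n(x)=\lambda_{t_n}^{S_n(x)-\epsilon_n}$ are supported in a common compact set and converge uniformly to $L(x)=\lambda_{t_*}^{S_*(x)}$. Note that $L(0)=V$, and that $Lm_*$ is the occupation density of $X$ on $[0,1]$. The occupation formula for $\xi$ reads
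$$\int_0^nF\,dt=n^\alpha\int F(x)L_n(x/\sqrt n)\,m(x)\,dx=n\int F(\sqrt nx)L_n(x)\,m_n(x)\,dx .\tag{6}$$

2) *Finite-dimensional convergence.* Write
$$d_v=b_{\theta_n(v)}-b_{\theta_n}=n^{-\alpha/2}h^\top\psi_{\omega_n}+e_v,\qquad e_v(x)=f(x)\,\mathrm{Re}\sum_kc_{k,n}e^{ik\omega_nx}\big(e^{ikux/\sqrt n}-1\big),$$
where $c_{k,n}\to c_k$ are the coefficients of $\theta_n(v)$. For fixed $v$ we have $|e_v|\le C/\sqrt n$. We claim that $\int_0^nd_vd_{v'}\,dt\to\Gamma(v,v')$ almost surely. There are three kinds of terms.

- The product of the $\psi$-terms gives $Vh^\top\Sigma h'$, by the first form of (6) and dominated convergence.
- For $e_ve_{v'}$ use the second form and $\sqrt nf(\sqrt nx)\to1/x$. Terms with a factor $e^{ij\omega_n\sqrt nx}$, $j\ne0$, vanish in the limit by the Riemann–Lebesgue lemma. The others give the second term of $\Gamma$.
- The mixed terms are $O(n^{(\alpha-1)/2})\int_{|x|\le C\sqrt n}|f|m\,dx=O(n^{(\alpha-1)/2+(\vartheta\vee0)}\log n)$, which tends to $0$.

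Now $\int_0^nd_v\,dW$ is the value at time $t_n$ of a stochastic integral with respect to $\beta$. The same computation shows that the brackets of these integrals converge at every fixed time $t$, to limits continuous in $t$. Their covariation with $\beta$ at time $t$ is
$$\int d_v(x)\,\lambda_t^{S_n(x/\sqrt n)-\epsilon_n}\,dx .$$
It tends to $0$: the $\psi$-term is $O(n^{-\alpha/2}\log n)$, and the Riemann–Lebesgue lemma applies to $e_v$.

We use [Ja 97], theorem 2.1, in the following form. Suppose that continuous local martingales in the filtration of $\beta$ start at $0$, that their brackets converge in probability to a continuous process, and that their covariations with $\beta$ tend to $0$. Then they converge stably to a process which, given $\beta$, is a centred Gaussian martingale with the limiting bracket. Evaluating at $t_n\to t_*$ gives finite-dimensional convergence of $Z_n$ to $Z$.

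3) *Tightness.* Let $\mathcal G_n$ be the event that $\int_0^nf^2dt\le Kn^\alpha$ and $L_n\ge1/K$ on $[-1/K,1/K]$. By step 1, $\liminf_nQ_{\theta_n}(\mathcal G_n)\to1$ as $K\to\infty$. Fix $K$, and let $\tau$ be the minimum of $n$ and the time at which $\int_0^\cdot f^2dt$ exceeds $Kn^\alpha$. Then $\tau=n$ on $\mathcal G_n$. For $\theta_n(v),\theta_n(v')\in\Theta$ we have
$$|d_v-d_{v'}|\le C\big(n^{-\alpha/2}|f|+n^{-1/2}\big)|v-v'|,\qquad\text{so}\qquad\int_0^\tau(d_v-d_{v'})^2dt\le C|v-v'|^2 .$$
Burkholder's inequality and Kolmogorov's criterion give tightness on compact sets. This proves a).

4) *Separation.* We claim that on $\mathcal G_n$, for large $n$,
$$\int_0^nd_v^2\,dt\ge|v|^{2\alpha}/C\qquad\text{if }|v|\ge4K\text{ and }\theta'=\theta_n(v)\in\Theta .\tag{7}$$
By (6), the left side is at least $K^{-1}n^\alpha\int_1^{\sqrt n/K}d_v^2\,m\,dx$.

The map $\theta'\mapsto b_{\theta'}\in L^2[1,2]$ is smooth, and its differential at $\theta$ is injective since $c\ne0$. By analyticity and assumption 1, it takes the value $b_\theta$ only at $\theta$. Compactness gives $\|d_v\|_{L^2[1,2]}\ge|\theta'-\theta_n|/C$. With $\delta=|u|/\sqrt n$, the left side of (7) is thus at least $(|h|^2+n^\alpha\delta^2)/C$. This settles the case $|h|\ge|u|$, and also the case $\delta\ge\delta_0$ for any fixed $\delta_0>0$.

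In the remaining case $|u|\ge2K$ and $\delta<\delta_0$. We integrate over $[1/\delta,2/\delta]$ and substitute $x=y/\delta$. Then $f^2m\,dx\asymp\delta^{2\alpha}dy$, and partial integration gives
$$\int_1^2(d_v/f)^2(y/\delta)\,dy=(\vartheta'-\vartheta)^2+\frac12\sum_k\int_1^2|c_k'e^{\pm iky}-c_k|^2dy+O(\delta).$$
Since $c\neq0$, the sum is bounded away from $0$ uniformly in $c'$. For small $\delta_0$ we obtain the lower bound $n^\alpha\delta^{2\alpha}/C=|u|^{2\alpha}/C$, and (7) follows.

5) *ML estimators.* Since $Z_n(v)^{1/2}=\mathcal E_n(d_v/2)\exp(-\frac18\int_0^nd_v^2dt)$, (7) gives
$$E[Z_n(v)^{1/2};\mathcal G_n]\le\exp(-|v|^{2\alpha}/C).$$
Cover $\{v:|v|\ge H,\ \theta_n(v)\in\Theta\}$ by its intersections with lattice cubes, and choose a point $v_j$ in each. Apply lemma 2 with the time $\tau$ of step 3, $y=|v_j|$ and $q=2\ell+3$. With Markov's inequality,
$$Q_{\theta_n}\Big(\sup_{|v|\ge H}Z_n(v)\ge1,\ \mathcal G_n\Big)\le\sum_j\Big(C|v_j|^{-q}+|v_j|^{1/2}e^{-|v_j|^{2\alpha}/C}\Big).$$
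The right side tends to $0$ as $H\to\infty$, uniformly in large $n$. Since $Z_n(0)=1$, the rescaled ML errors are tight. By a), $Z$ then attains its supremum almost surely.

A continuous Gaussian field on $\mathbb R^d$ with non-degenerate increments has almost surely at most one maximizer ([KP 90], lemma 2.6). We apply this given $\beta$. Locally uniform weak convergence, tightness of the maximizers and uniqueness in the limit imply convergence of the maximizers ([VW 96], theorem 3.2.2).

Finally, $\log Z(h,u)=\log Z(h,0)+\log Z(0,u)$. The two terms are independent given $\beta$, and the first is quadratic in $h$. This gives b), and restricting the argument to $h=0$ gives c). ∎

## 3 Error exponents and optimal estimator sequences

Now $\vartheta>-\frac12$ is arbitrary, $(\vartheta,c)$ is known, and $\hat\omega_n$ is an ML estimator over $\Omega$.

### 3.1 The minimax exponent and the threshold for consistency

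**Theorem 2:** For every $\varepsilon>0$ there is $r_0$ such that the following holds for all $n\geq1$ and $r\ge r_0$.

a) The ML estimator satisfies
$$\sup_{\omega\in\Omega}Q_\omega\big(\sqrt n\,|\hat\omega_n-\omega|\ge r\big)\le r^{-\kappa+\varepsilon}.$$

b) If $\Delta=r/\sqrt n\le1$ and $I=[\omega_0,\omega_0+5\Delta]\subset\Omega$, then every $\mathcal F_n$-measurable estimator $T$ satisfies
$$\sup_{\omega\in I}Q_\omega\big(\sqrt n\,|T-\omega|>r\big)\ge r^{-\kappa-\varepsilon}.$$

**Corollary 1:** a) For $|\vartheta|<\frac12$, the limit variable in theorem 1 satisfies $P(|\hat u|>r)=r^{-\kappa+o(1)}$ as $r\to\infty$. So $E|\hat u|^q$ is finite for $0<q<\kappa$ and infinite for $q>\kappa$.

b) For $\vartheta>-\frac12$ and $q>0$,
$$\inf_T\sup_{\omega\in\Omega}E_\omega|T-\omega|^q=n^{-\min(q,\kappa)/2+o(1)},$$
and the ML estimator attains this rate.

By part a), $\kappa$ also governs the limit law of the frequency estimator of theorem 1 b), where all parameters are unknown.

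**Remark 2:** The function maximized in (2) is concave. The maximum is at $\rho=0$ or $\rho=1$ in the two outer regimes
$$\kappa=|\nu|-\nu\quad\text{if }\gamma\le|\nu|,\qquad\qquad\kappa=\sqrt{\nu^2+\gamma}-\nu-1\quad\text{if }\gamma\ge8+4\sqrt{4+\nu^2},$$
and it is interior between them. In particular, $\kappa>0$ if and only if $\nu<\gamma$. Under null recurrence the exponent stays at $2\alpha$ until $\gamma$ exceeds $\alpha$.

In example 1, $\kappa>2$ means that $|c_1|^2>2(1+\rho)^2(2+\rho)/\rho$ for some $\rho\in(0,1]$. The minimum of the right side is $11+5\sqrt5$, at $\rho=(\sqrt5-1)/2$.

**Theorem 3:** Let $\nu>\gamma$. No estimator sequence is consistent at Lebesgue almost every point of a non-degenerate subinterval of $\Omega$.

At $\nu=\gamma$, corollary 1 b) excludes every polynomial rate for the minimax risk. We do not decide whether a consistent estimator exists at that point.

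### 3.2 The proofs

Both halves of theorem 2 rest on the following version of Gallager's bound. In it, $\nu\in\mathbb R$ and $c\ne0$ are arbitrary, and the drifts are unrestricted near the origin.

**Lemma 5:** Let $0<\delta\le1$, and let $b,b_1,\dots,b_J$ be bounded drifts with $xb\simeq\nu+\frac12$ at $(\delta,1/\delta)$. Suppose that
$$b_j-b=g_{\omega_j}-g_\omega\quad\text{on }|x|>1/\delta,\qquad|\omega_j-\omega|\ge\delta .$$
Let $\rho\in(0,1]$, $s=1/(1+\rho)$ and $\varepsilon>0$. Then under $Q^b$, for $N\ge1/\delta$,
$$E\Big(\sum_j\mathcal E_{\tau_N}(b_j-b)^s\Big)^\rho\le C\,J^\rho\,(\delta N)^{-p_{\nu,\gamma}(\rho)+\varepsilon}.$$

**Proof:** Put $R=K/\delta$, with $K>1\vee|x_0|$ large enough for lemma 3. If $N\le R$, Jensen's inequality bounds the left side by $J^\rho$, which suffices. Let $N>R$ and $\tau=\tau_N$. Write $Y$ for the sum in the lemma, $d_j=b_j-b$ and $g=g_\omega1_{|x|>R}$. Introduce the weight
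$$H=\exp\Big(-s\int_0^\tau g\,dW-\frac{s(2-s)}2\int_0^\tau g^2dt\Big).$$
Hölder's inequality gives $EY^\rho\le(E[YH^{\rho-1}])^\rho\,(EH^\rho)^{1-\rho}$.

Use $s\rho=1-s$ and $s(1-\rho)=2s-1$ to write
$$H^\rho=\mathcal E_\tau(e_0)\,e^{-\frac12\int_0^\tau U_0dt},\qquad\mathcal E_\tau(d_j)^sH^{\rho-1}=\mathcal E_\tau(e_j)\,e^{-\frac12\int_0^\tau U_jdt},$$
where
$$\begin{aligned}e_0&=-(1-s)g,&U_0&=(1-s)g^2,\\ e_j&=sd_j+(2s-1)g,&U_j&=sd_j^2-(2s-1)(2-s)g^2-e_j^2 .\end{aligned}$$
On $[-R,R]$ we have $U_0=0$ and $U_j=s(1-s)d_j^2\ge0$. Outside, $e_j=sg_{\omega_j}-(1-s)g_\omega$ for $j\geq1$. Thus (3) gives, at $(\delta,R)$,
$$x^2U_j\simeq2\gamma\big[2s-(2s-1)(2-s)-s^2-(1-s)^2\big]=2\gamma(1-s).$$
Also $x^2U_0\simeq2\gamma(1-s)$, and $x(b+e_j)\simeq\nu+\frac12$ for all $j\ge0$.

Apply lemma 3 a) under $Q^{b+e_j}$, with $a=2\gamma(1-s)=2\gamma\rho/(1+\rho)$. It bounds each of the $J+1$ expectations by $C(N/R)^{-p_{\nu,\gamma}(\rho)+\varepsilon}$. ∎

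**Proof of theorem 2 a):** We may assume $\kappa>0$. Fix a small $\varepsilon$, and $\rho\in(0,1]$ with $p_{\nu,\gamma}(\rho)-\rho\ge\kappa-\varepsilon$. Put $s=1/(1+\rho)$. Consider the shell
$$\{\omega'\in\Omega:\ r\le\sqrt n\,|\omega'-\omega|\le2r\}.$$
If it is non-empty, then $r\le C\sqrt n$. Divide it into $J\le Cr$ intervals of length at most $n^{-1/2}$, choose a point $\omega_j$ in each, and put $Y_t=\sum_j\mathcal E_t(b_{\omega_j}-b_\omega)^s$.

Since $|\partial_\omega b_\omega|\le C$, lemma 2 applies to each interval, with $v=\sqrt n\,\omega'$, $\tau=n$ and $y=r^\varepsilon$. For every $q$ it gives
$$Q_\omega(\hat\omega_n\in\text{shell})\le C_q\,r^{-q}+Q_\omega(Y_n^\rho\ge r^{-\varepsilon}).$$

Let $N=\sqrt n\,r^{-\varepsilon}$. The process $Y^\rho$ is a nonnegative supermartingale, so
$$Q_\omega(Y_n^\rho\ge r^{-\varepsilon})\le Q_\omega(\tau_N>n)+r^\varepsilon E_\omega Y_{\tau_N}^\rho .$$
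The first term is at most $2\exp(-r^{2\varepsilon}/C)$ by lemma 1. For the second use lemma 5 with $\delta=1\wedge(r/\sqrt n)$, so that $\delta N\asymp r^{1-\varepsilon}$. Altogether the shell has probability at most $Cr^{-\kappa+O(\varepsilon)}$. Sum over the shells at $r,2r,4r,\dots$ and rename $\varepsilon$. ∎

**Proof of theorem 2 b):** We compare the model with diffusions that are transient and carry two frequencies at once.

1) *Auxiliary laws.* Let $\rho_*$ be a maximizer in (2). Put
$$s=\frac1{1+\rho_*},\qquad\nu'=\sqrt{\nu^2+2\gamma(1-s)} .$$
Then $\nu'>0$, since $\rho_*>0$ if $\nu=0$. Let $J=\lfloor r\rfloor$ and
$$I_0=\{\omega_0+j/\sqrt n:0\le j<J\},\qquad I_1=I_0+4\Delta,\qquad R=1/\Delta,\qquad N=\sqrt n\,r^\varepsilon,\qquad\tau=\tau_N .$$
For $\omega\in I_0$ and $\omega'\in I_1$, let $P_{\omega\omega'}$ be the law with drift
$$b_{\omega\omega'}=\begin{cases}b_{\omega_0}&\text{on }|x|\le R,\\(\nu'+\frac12)f+s(g_\omega+g_{\omega'})&\text{on }|x|>R.\end{cases}$$
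Write $\pi_\omega$ and $\pi_{\omega\omega'}$ for the densities of $Q_\omega$ and $P_{\omega\omega'}$ with respect to Wiener measure on $\mathcal F_\tau$.

Put $\mathcal A=\{T\ge\omega_0+\frac52\Delta\}$. The error exceeds $\Delta$ on $\mathcal A$ if the true frequency is in $I_0$, and on $\mathcal A^c$ if it is in $I_1$. For every pair, one of these two events has $P_{\omega\omega'}$-probability at least $\frac12$. The construction is symmetric, so we may assume that this is $\mathcal A$ for at least half of the pairs.

Fix $\omega\in I_0$ such that $P_{\omega\omega'}(\mathcal A)\ge\frac12$ for at least $J/2$ points $\omega'\in I_1$. Since $\mathcal A\cap\{\tau\ge n\}\in\mathcal F_\tau$,
$$Q_\omega(\mathcal A)\ge\sum_{\omega'\in I_1}E_{\omega\omega'}\Big[1_{\mathcal A\cap\{\tau\ge n\}}\ \frac{\pi_\omega}{\pi_{\omega\omega'}}\ \Big(\sum_{\zeta\in I_1}\frac{\pi_{\omega\zeta}}{\pi_{\omega\omega'}}\Big)^{-1}\Big].\tag{8}$$
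In steps 2 to 4, "with high probability" means with $P_{\omega\omega'}$-probability tending to $1$ as $r\to\infty$, uniformly in $n$ and in the frequencies.

2) *The exit time.* Since $|xb_{\omega\omega'}|\le C$, Itô's formula gives $E_{\omega\omega'}\xi^2_{\tau\wedge n}\le Cn$. Hence $P_{\omega\omega'}(\tau<n)\le Cr^{-2\varepsilon}$, and $\tau\geq n$ with high probability.

3) *The cost of changing the law.* Put $d=b_{\omega\omega'}-b_\omega$. Then $|d|\le C/(R\vee|x|)$. By (3), at $(\Delta,R)$,
$$x^2d^2\simeq(\nu'-\nu)^2+2\gamma(1-s)^2+2\gamma s^2=:2\nu'D .$$
Under $P_{\omega\omega'}$ we have $\log(\pi_{\omega\omega'}/\pi_\omega)=\int_0^\tau d\,dW+\frac12\int_0^\tau d^2dt$, and $N/R=r^{1+\varepsilon}$. By lemma 4 this logarithm equals $(1+\varepsilon)D\log r$, up to an error of order $\sqrt{\log r}$ in $L^2$. So with high probability
$$\pi_\omega/\pi_{\omega\omega'}\ge r^{-D-O(\varepsilon)}.$$

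4) *The competitors.* Put $\chi=\gamma s^2/\nu'$. As $\rho\downarrow0$ we have $p_{\nu',s^2\gamma}(\rho)/\rho\to\chi$. Choose $\rho\le\varepsilon$ such that this quotient is at least $\chi-\varepsilon$.

Group the points $\zeta\ne\omega'$ of $I_1$ according to $2^j\le\sqrt n\,|\zeta-\omega'|<2^{j+1}$, where $1\le2^j\le r$. Apply lemma 5 to each group, with base drift $b_{\omega\omega'}$, with $\delta=2^j/\sqrt n\le\Delta$, and with $(\nu',sc,\rho\varepsilon)$ in place of $(\nu,c,\varepsilon)$. Since $\delta N\ge2^j$, subadditivity of $x\mapsto x^\rho$ gives
$$E_{\omega\omega'}\Big(\sum_{\zeta\in I_1}\big(\pi_{\omega\zeta}/\pi_{\omega\omega'}\big)^{1/(1+\rho)}\Big)^\rho\le1+C\sum_{2^j\le r}2^{j\rho(1-\chi+2\varepsilon)}\le C\,r^{\rho((1-\chi)^++2\varepsilon)} .$$
Use Markov's inequality and $\sum a_\zeta\le(\sum a_\zeta^{1/(1+\rho)})^{1+\rho}$. With high probability,
$$\sum_{\zeta\in I_1}\pi_{\omega\zeta}/\pi_{\omega\omega'}\le r^{(1-\chi)^++O(\varepsilon)} .$$

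5) *The exponent.* For large $r$, steps 2 to 4 and (8) give
$$Q_\omega(\mathcal A)\ge\frac J8\,r^{-D-(1-\chi)^+-O(\varepsilon)} .$$
It remains to show that $D+(1-\chi)^+-1=\kappa$. Put $\Phi(\rho)=p_{\nu,\gamma}(\rho)-\rho$, so that $\Phi'(\rho_*)=\chi-1$. From $\nu^2=\nu'^2-2\gamma(1-s)$ we get
$$D-\chi=\frac{(\nu'-\nu)^2}{2\nu'}+\frac{\gamma(1-s)^2}{\nu'}=\nu'-\nu-\frac{\gamma s(1-s)}{\nu'}=\Phi(\rho_*)-\rho_*\Phi'(\rho_*).$$
Therefore
$$D+(1-\chi)^+-1=\Phi(\rho_*)-\rho_*\Phi'(\rho_*)+\big(\Phi'(\rho_*)\big)^+ .$$
The last two terms cancel in all three cases: $\rho_*$ interior with $\Phi'=0$, $\rho_*=0$ with $\Phi'\le0$, and $\rho_*=1$ with $\Phi'\ge0$. What remains is $\Phi(\rho_*)=\kappa$. ∎

**Proof of corollary 1:** a) The upper bound follows from theorems 1 c) and 2 a). For the lower bound fix a large $r$. Theorem 2 b) provides $\omega_n\in[\omega,\omega+5r/\sqrt n]$ with
$$Q_{\omega_n}\big(\sqrt n\,|\hat\omega_n-\omega_n|\ge r\big)\ge\tfrac12r^{-\kappa-\varepsilon}.$$
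Theorem 1 c) along this sequence gives the same bound for $P(|\hat u|\ge r)$.

b) For the upper bound, integrate the estimate of theorem 2 a) over $r\le C\sqrt n$. For the lower bound, use theorem 2 b) once with $r=r_0$ and once with $r$ a small multiple of $\sqrt n$. ∎

**Proof of theorem 3:** Choose disjoint compact intervals $I_0,I_1$, with lengths in $(0,1]$, inside the given subinterval. Now let $P_{\omega\zeta}$ be the law with drift $\vartheta f+g_\omega+g_\zeta$ on the whole line.

Fix $\omega\in I_0$ and $\omega'\in I_1$. Let $Z^\zeta$ be the density process of $P_{\omega\zeta}$ with respect to $Q_\omega$, and put $\bar Z_n=\int_{I_1}Z_n^\zeta\,d\zeta$. We first show that $(\bar Z_n)_n$ is tight under $P=P_{\omega\omega'}$. Under this law,
$$Z_t^\zeta=\mathcal E_t(g_\zeta)\exp\Big(\int_0^tg_\zeta g_{\omega'}\Big).\tag{9}$$

1) Apply lemma 4 with $R=1$, and Borel–Cantelli along $\log N=j^2$. By monotonicity in $N$ we obtain $\int_0^{\tau_N}g_{\omega'}^2dt\sim(2\gamma/\nu)\log N$ almost surely. Choose $q\in(\gamma/\nu,1)$. By (9) and the strong law for martingales,
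$$\sup_{N\ge1}\ N^{-q}\sup_{t\le\tau_N}Z_t^{\omega'}<\infty\qquad P\text{-almost surely}.$$

2) Choose $\varepsilon>0$ with $(1+\varepsilon)q<1$. For $j\ge0$ put
$$\Omega_j=\{\zeta\in I_1:2^{-j-1}<|\zeta-\omega'|\le2^{-j}\},\qquad R_j=K2^j,\qquad N_j=H2^{\varepsilon j}R_j .$$
Here $K$ is large enough for lemma 3 b), and $H$ is large. Let $\sigma_j=\tau_{N_j}$, and let $\sigma_j'$ be the first return to $[-R_j,R_j]$ after $\sigma_j$. Under $P$ the scale density is of order $|x|^{-2\nu-1}$, so $P(\sigma_j'<\infty)\le C(H2^{\varepsilon j})^{-2\nu}$.

Let $\mathcal G$ be the event that, for all $j$,
$$\sigma_j'=\infty\quad\text{and}\quad\sup_{t\le\sigma_j}Z_t^{\omega'}\le H'2^{(1+\varepsilon)qj}.$$
Its probability is as close to $1$ as we wish if first $H$ and then $H'$ are chosen large.

3) On $\mathcal G$, for $\zeta\in\Omega_j$,
$$Z_n^\zeta\le H'2^{(1+\varepsilon)qj}\cdot\frac{Z^\zeta_{\sigma_j\wedge n}}{Z^{\omega'}_{\sigma_j\wedge n}}\cdot\frac{Z^\zeta_{\sigma_j'\wedge n}}{Z^\zeta_{\sigma_j\wedge n}} .$$
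The first quotient is a density with respect to $P$, so it has mean $1$. The second has conditional mean at most $C$ given $\mathcal F_{\sigma_j\wedge n}$. This follows from (9), the strong Markov property and lemma 3 b), applied with
$$b=\vartheta f+g_\omega+g_{\omega'}+g_\zeta,\qquad U=-2g_\zeta g_{\omega'},\qquad\delta=2^{-j}.$$
Hence $E[\bar Z_n;\mathcal G]\le CH'\sum_j2^{-j}2^{(1+\varepsilon)qj}<\infty$, uniformly in $n$. This proves tightness.

4) Suppose that $T_n$ is consistent at almost every point of $I_0\cup I_1$. Let $\mathcal A_n$ be the event that $T_n$ is closer to $I_1$ than to $I_0$. For every $y>0$,
$$\int_{I_1}P_{\omega\omega'}(\mathcal A_n)\,d\omega'\le y\,Q_\omega(\mathcal A_n)+\int_{I_1}P_{\omega\omega'}(\bar Z_n>y)\,d\omega' .$$
Let $n\to\infty$ and then $y\to\infty$. By tightness and dominated convergence, the left side tends to $0$ for almost every $\omega\in I_0$. Therefore
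$$\int_{I_0}\int_{I_1}P_{\omega\omega'}(\mathcal A_n)\,d\omega'\,d\omega\longrightarrow0 .$$
Exchanging the roles of $I_0$ and $I_1$ gives the same conclusion for $\mathcal A_n^c$. The two integrals add up to $|I_0||I_1|>0$, a contradiction. ∎
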